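# Polar Leakage: A Sharp Finite-Support Law for Convolutional Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Applying Muon to a convolution operator means polarizing its channel-transfer matrix at every frequency. The result generally does not fit in the kernel, and Qing and Li (2026) measured about a quarter of its energy outside the stored support. We determine how large this leakage can be. For kernels with $n\ge2$ spatial offsets and condition number at most $\kappa$, the smallest retained fraction over all channel widths is

$$\exp\!\Big(-\sqrt{2\log n\,\log\kappa}+O(\log\log\kappa)\Big)\qquad(n\text{ fixed},\ \kappa\to\infty).$$

Retention can therefore vanish for $3\times3$ kernels, but more slowly than any power of $\kappa$. The law holds on every Fourier grid that is finer than the critical grid in both directions, and it extends to block-sparse matrices. For wide Gaussian $3\times3$ momenta we compute the limiting leakage, which lies between 18% and 20%.

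**Keywords:** Muon, Convolutional kernels, Polar decomposition, Condition number, Fourier analysis.

## 1 Introduction

Muon updates a weight matrix along the polar factor of its momentum, so that every singular direction receives a step of the same size (Jordan et al., 2024). For a convolutional layer, the matching operation is the polar factor of the convolution operator. It is obtained by polarizing one channel matrix at each frequency of the feature grid.

This full-grid update is again a convolution, but its kernel is usually much larger than the one the layer stores. Qing and Li (2026) designed Muon-C around this obstruction. Their optimizer polarizes only on the critical grid, which has as many frequencies as the kernel has offsets. To support that choice, they measured the fraction $\ell$ of full-grid energy lying outside a $3\times3$ support. In a trained U-Net it ranged from 0.11 to 0.35, with a median near 0.25 throughout training.

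The stability of this number raises a question. Does a short kernel force a fixed share of its polar factor to remain on its own support, or can almost all of it leave? The answer matters beyond cropping, because $1-\ell$ is the largest squared cosine that any finite-support update can have with the full-grid update. Standard inequalities give lower bounds of order $1/\kappa$ in the condition number and of order $1/C$ in the channel width. Neither identifies the behavior of wide, ill-conditioned layers.

We show that the worst case has a subpolynomial form. With $\tau=\sqrt{2\log\kappa/\log n}\ge1$, the smallest retained fraction satisfies

$$\frac{\tau}{8}\,n^{-\tau-1}\ \le\ \inf\,(1-\ell)\ \le\ (16\tau)^d\,n^{12-\tau},$$

where $d\in\{1,2\}$ counts the kernel axes of length at least two. The proof has two parts. The first shows that, when little energy is retained, the averaged channel spectrum must fall steeply each time the number of directions grows by a factor $n$. The second constructs momenta that meet this constraint at every scale. Each stage multiplies the number of channels by the kernel length and places the new part of the polar factor one offset outside the support.

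We make three contributions.

- We prove a lower bound on retained energy that is independent of width and resolution. It improves the order $1/\kappa$ to $\kappa^{-o(1)}$ and needs only an averaged condition number.
- We construct real kernels that attain the leading constant in its exponent. The two bounds agree up to a factor $O_n(\sqrt{\log\kappa})$, and up to a factor depending only on $n$ for one-dimensional kernels and block-sparse matrices.
- We give two settings in which leakage stays bounded away from one at every width: power-law spectra and Gaussian momenta.

Section 2 discusses earlier work, and Section 3 defines retained energy. Section 4 develops the lower bound and the construction. Section 5 combines them and gives the consequences. Section 6 describes what remains open. All proofs are in Appendix A.

## 2 Related Work

*Muon for convolution.* Bernstein and Newhouse (2025) polarize each spatial offset, Bogachev et al. (2026) choose among tensor unfoldings, and Qing and Li (2026) polarize critical-frequency blocks. Boissin et al. (2026) also observe that the polar factor of the operator loses the kernel support, and they crop after each Newton–Schulz iteration. The quantity $\ell$ and its measurements are due to Qing and Li. We know of no earlier analysis of its extreme values.

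*Locality of matrix functions.* Functions of well-conditioned banded matrices have exponentially decaying entries (Demko et al., 1984). Benzi and Rinelli (2022) give an asymptotically optimal decay rate for the sign function, whose decay length is proportional to $\kappa$. Kressner and Šušnjara (2017) bound the numerical rank of its off-diagonal blocks with only logarithmic dependence on $\kappa$. Such estimates control what lies far from the band. Our problem is to bound the mass on the band itself, without enlarging it as $\kappa$ grows.

*Rainbow chains.* A nearest-neighbor fermion chain with exponentially decreasing couplings has a ground state made of long bonds (Vitagliano et al., 2010; Ramírez et al., 2015). We take from this work the idea of moving a polar factor off the support through Schur complements at separated scales. The rainbow chain adds one bond per scale, which in our setting cannot push retention below order $1/\log\kappa$. Reaching the true order requires a new recursion that multiplies the number of bonds at each scale.

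*Matrix-analytic tools.* The lower bound uses Horn's product inequality for singular values (Horn and Johnson, 1991). The recursion uses Sarason's (1965) semi-invariance argument, in a form related to the companion representation of vector autoregressions. We also use the stability of polar factors under multiplicative perturbations, due to Li (1997). The last two facts are proved below in the forms we need.

## 3 The Full-Grid Update and Its Retained Energy

Let $\Omega=\{1,\dots,k_h\}\times\{1,\dots,k_w\}$, with $n=k_hk_w\ge2$. A momentum is a family $M=(M_a)_{a\in\Omega}$ of real $C_{\rm out}\times C_{\rm in}$ matrices, and its width is $C=\min\{C_{\rm out},C_{\rm in}\}$. Its transfer matrix is

$$A_M(z)=\sum_{a\in\Omega}M_az^a,\qquad z^a=z_1^{a_1}z_2^{a_2},\quad z\in\mathbb T^2,$$

where $\mathbb T$ is the unit circle. Translating $\Omega$ changes none of the quantities below. We write $\|M\|_{\rm conv}=\max_{z\in\mathbb T^2}\|A_M(z)\|_{\rm op}$. For a compact singular value decomposition $B=P\Sigma Q^*$, we set $\operatorname{polar}(B)=PQ^*$ and $|B|=Q\Sigma Q^*$. Singular values and eigenvalues are listed in decreasing order.

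A *frequency domain* is a product $\Gamma=\Gamma_h\times\Gamma_w$. Each factor is $\mathbb T$ or a finite group of roots of unity, with $|\Gamma_h|\ge k_h$ and $|\Gamma_w|\ge k_w$. The domain is *critical* if both inequalities are equalities, and *oversampled* if both are strict. The symbol $\mathbb E$ denotes the uniform average over $\Gamma$, and matrix functions carry the inner product $\langle F,G\rangle=\operatorname{Re}\mathbb E\operatorname{tr}(F^*G)$. The monomials $z^a$, $a\in\Omega$, are orthonormal on every such domain.

Omitting the descent sign, the full-grid update and its cropped kernel are

$$O_M(z)=\operatorname{polar}(A_M(z)),\qquad U_a=\mathbb E\big[z^{-a}O_M(z)\big],\quad a\in\Omega.$$

Conjugate symmetry makes $U$ real. The *retained energy* is

$$\gamma(M)=1-\ell(M)=\frac{\sum_a\|U_a\|_F^2}{\mathbb E\|O_M\|_F^2}.$$

On the critical domain, $U$ is the Muon-C direction up to scale, and $\gamma=1$.

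Write $\sigma_i(z)$ for the singular values of $A_M(z)$. We use the usual condition number and an averaged version,

$$\kappa(M)=\frac{\max_\Gamma\sigma_1}{\min_\Gamma\sigma_C},\qquad
\bar\kappa(M)=\frac{\mathbb E\,\sigma_1}{\exp\big(\frac1C\,\mathbb E\sum_{i\le C}\log\sigma_i\big)}.$$

They satisfy $1\le\bar\kappa(M)\le\kappa(M)$. On $\mathbb T^2$, $\bar\kappa(M)$ is finite as soon as $A_M$ has rank $C$ at one point, because the log-modulus of a nonzero trigonometric polynomial is integrable. We assume throughout that $\bar\kappa(M)<\infty$, so that $\mathbb E\|O_M\|_F^2=C$.

The next proposition records the meaning of $\gamma$ and the bounds available from standard inequalities.

**Proposition 1 (Best alignment and elementary bounds).** *With the maximum taken over nonzero kernels $V$ supported on $\Omega$,*

$$\gamma(M)=\max_V\frac{\langle A_V,O_M\rangle^2}{\|A_V\|^2\,\|O_M\|^2}\ \ge\ \max\left\{\frac{4\kappa(M)}{(1+\kappa(M))^2},\ \frac1{nC}\right\}.$$

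Thus $\gamma$ limits how closely any optimizer that preserves the kernel support can follow the full-grid update.

## 4 From Conditioning to Retained Energy

We first show that low retention forces a large condition number. We then construct momenta whose condition number is essentially no larger than this argument requires.

### 4.1 Low Retention Forces Spectral Decay

Consider the averaged output and input moduli

$$L=\mathbb E\,|A_M^*|,\qquad R=\mathbb E\,|A_M|.$$

Since $|A_M|=O_M^*A_M$ and $A_M$ is supported on $\Omega$, the average $R$ sees only the cropped part of $O_M$. The same holds for $L$. As verified in the Appendix,

$$R=\sum_aU_a^*M_a,\qquad L=\sum_aU_aM_a^*,\qquad
\begin{pmatrix}L&M_a\\M_a^*&R\end{pmatrix}\succeq0\ \text{ for every }a.\tag{1}$$

These relations are all that the lower bound uses. For $B\succeq0$ and real $t>0$ not exceeding its dimension, define

$$g_B(t)=\exp\Big(\frac1t\int_0^t\log\lambda_{\lceil s\rceil}(B)\,ds\Big).$$

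For integer $t$, this is the geometric mean of the $t$ largest eigenvalues.

**Lemma 2 (Spectral recursion).** *Let $p\ge C$, and let $M_a,U_a\in\mathbb C^{p\times C}$ be indexed by a set of size $n\ge2$. Suppose that $L\succeq0$ and $R\succ0$ satisfy (1), and put $\gamma=C^{-1}\sum_a\|U_a\|_F^2$. Then, for $0<t\le C$,*

$$g_R(t)\le\frac{n\gamma C}{t}\,g_L(t/n),\qquad g_L(t)\le\frac{n\gamma C}{t}\,g_R(t/n).\tag{2}$$

*Moreover, with $K=\max\{\|L\|_{\rm op},\|R\|_{\rm op}\}/(\det R)^{1/C}$, every integer $r\ge1$ satisfies*

$$\gamma\ge\max\{1,r/8\}\;n^{-(r+1)/2}K^{-1/r}.$$

Applying (2) at $t=C,C/n,C/n^2,\dots$ forces successive spectral drops by factors $n\gamma,n^2\gamma,n^3\gamma,\dots$. About $\log_n(1/\gamma)$ of these factors are below one. Their product makes $\log K$ at least quadratic in $\log(1/\gamma)$.

**Theorem 3 (Width-independent retention).** *On every frequency domain, for every momentum $M$ and integer $r\ge1$,*

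$$\gamma(M)\ge\max\{1,r/8\}\;n^{-(r+1)/2}\,\bar\kappa(M)^{-1/r}.$$

For a $3\times3$ kernel, the choices $r=2$ and $r=3$ give $\gamma\ge\bar\kappa^{-1/2}/27$ and $\gamma\ge\bar\kappa^{-1/3}/81$.

### 4.2 Schur Complements Move the Polar Factor off the Support

We now work in one variable, with support $\{1,\dots,k\}$ and $k\ge2$. Two channels already show the mechanism:

$$A(z)=\begin{pmatrix}8z^2&3z\\-3z&0\end{pmatrix},\qquad
\operatorname{polar}(A(z))=\frac15\begin{pmatrix}4z^2&3z\\-3z&4\end{pmatrix}.$$

The singular values are $9$ and $1$ at every frequency. Eliminating the first channel leaves the Schur complement $1$, which sits at offset $0$, outside the support. The polar factor puts 32% of its energy there. The product $A(z_1)\otimes A(z_2)$ fits in a $3\times3$ kernel, has four channels and $\kappa=81$, and leaks $1-0.68^2>53\%$.

To repeat this step, we need a class of Schur complements that reproduces itself without losing conditioning. Call an $N\times N$ Laurent polynomial $T$ with real coefficients *admissible* if:

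- $(k+1)^{-2}I\preceq T(z)\preceq4I$ on $\mathbb T$;
- $T$ has powers only in $\{-1,0,1\}$;
- $T^{-1}$ is a Laurent polynomial with powers only in $\{-k,\dots,k\}$.

A *stage* of size $N$ is a function $S(z)=z^mT(z)^{-1}$, where $T$ is admissible and $m\in\{0,k+1\}$. Its polar factor is $z^mI$, which lies entirely outside the support.

**Lemma 4 (Branching step).** *For every stage $S$ of size $N$, there are real matrix polynomials $X,Y,D$ with powers in $\{1,\dots,k\}$ such that $D-XS^{-1}Y$ is a stage of size $kN$. On $\mathbb T$, they satisfy*

$$\|XS^{-1}\|_{\rm op},\ \|S^{-1}Y\|_{\rm op}\le\beta:=2(k+1)\sqrt{2k+1}.$$

None of these bounds depends on $N$, so the step can be repeated indefinitely. We attach stage $j$ to its predecessor with relative strength proportional to $k^{-j/2}$. Each attachment then leaves only a bounded amount of energy on the support, while the total energy grows geometrically.

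**Theorem 5 (Momenta with vanishing retention).** *For all integers $k\ge2$ and $r\ge1$, there is a real one-dimensional momentum with $k$ offsets and $C_{\rm in}=C_{\rm out}\ge k^{r-1}$ such that*

$$\kappa(M)\le k^{(r+10)^2/2},\qquad\gamma(M)\le16r\,k^{1-r}.$$

*Both bounds hold on $\mathbb T$ and on every grid with more than $k$ points.*

## 5 The Sharp Finite-Support Law

We next combine the two bounds, compare cropping with critical sampling, and give conditions that exclude the worst case.

### 5.1 Worst-Case Retention

Fix the kernel shape and an oversampled domain. Let $\gamma^\star(\kappa)$ be the infimum of $\gamma(M)$ over momenta of all widths with $\kappa(M)\le\kappa$. Let $d$ be the number of kernel axes of length at least two, and put

$$\tau=\sqrt{\frac{2\log\kappa}{\log n}},\qquad\text{so that}\qquad n^{-\tau}=\exp\big(-\sqrt{2\log n\,\log\kappa}\,\big).$$

**Theorem 6 (Finite-support law).** *For every kernel shape with $n\ge2$, every oversampled domain and every $\kappa\ge\sqrt n$,*

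$$\frac\tau8\,n^{-\tau-1}\le\gamma^\star(\kappa)\le(16\tau)^d\,n^{12-\tau}.$$

*In particular, as $\kappa\to\infty$ with the kernel shape fixed,*

$$\log\frac1{\gamma^\star(\kappa)}=\sqrt{2\log n\,\log\kappa}+O(\log\log\kappa).$$

The leading term depends on the kernel only through its area. For $3\times3$ kernels it equals $2\sqrt{\log3\,\log\kappa}$. It is also independent of resolution. The $3\times3$ frequency grid loses nothing, whereas the $4\times4$ grid already obeys the same law as the infinite lattice.

The lower bound does not require translation equivariance. It extends to arbitrary block patterns, including those of zero-padded and locally connected layers.

**Corollary 7 (Block-sparse matrices).** *Let $n\ge2$ and $\kappa\ge\sqrt n$. Let $B$ have full column rank, condition number at most $\kappa$, and at most $n$ nonzero blocks in each block row and block column. The positions of these blocks carry at least a fraction $\frac\tau8n^{-\tau-1}$ of $\|\operatorname{polar}(B)\|_F^2$. For some such $B$, they carry at most a fraction $16\tau\,n^{12-\tau}$.*

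### 5.2 Critical Sampling versus Cropping

Muon is meant to spread its update over all channel directions. Muon-C always does so for a momentum that is invertible on the critical grid. Cropping can lose this property completely.

**Corollary 8 (Collapse of the cropped update).** *Fix the kernel shape and $\varepsilon\in(0,1)$. There are momenta of arbitrarily large width $C$, invertible at every frequency, with the following properties on every oversampled domain.*

1. *The cropped kernel $U$ is within Frobenius distance $\varepsilon$ of a kernel whose only nonzero entry equals $1$. Hence $\gamma(M)\le(1+\varepsilon)^2/C$.*
2. *When $U$ and the Muon-C update are scaled to the same RMS, the convolution norm of $U$ is larger by a factor of at least $\frac{1-\varepsilon}{1+\varepsilon}\sqrt{C/n}$.*

The first property shows that the bound $1/(nC)$ in Proposition 1 has the right order in $C$. The corollary concerns the spread and size of the update. Cropping does not change the unnormalized linear objective, since $\langle M,U\rangle=\langle A_M,O_M\rangle$.

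### 5.3 When Is Leakage Moderate?

The extremal momenta have spectra that fall by very large factors between stages. A fixed power law rules this out, even though its condition number grows with the width.

**Proposition 9 (Power-law spectra).** *Let $\alpha\ge0$ and $b\ge1$. If $b^{-1}i^{-\alpha}\le\sigma_i(z)\le i^{-\alpha}$ for all $i\le C$ and $z\in\mathbb T^2$, then on every frequency domain*

$$\gamma(M)\ge b^{-1}e^{-\alpha}n^{-1-2\alpha}.$$

For unstructured momenta, the limit can be computed exactly.

**Proposition 10 (Gaussian momenta).** *Let $\Gamma=\mathbb T^2$ and $C_{\rm in}=C_{\rm out}=C$, and let the entries of $M$ be independent standard normal variables. As $C\to\infty$, the expectation of $\gamma(M)$ converges to*

$$\sum_{m\ge0}c_m^2\,p_m,\qquad c_m=\frac{8(m+1)}{\pi(2m+1)(2m+3)}.$$

*Here $p_m$ is the probability that $a_0+\dots+a_m-a_1'-\dots-a_m'\in\Omega$ when all offsets are independent and uniform on $\Omega$. The limit exceeds $0.72$ for every kernel shape, and lies between $0.80$ and $0.82$ for $3\times3$ kernels.*

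Pure noise therefore leaks 18–20% at $3\times3$. This lies inside the range that Qing and Li measured on finite feature grids, and somewhat below their median.

## 6 Discussion

A finite kernel does not retain a fixed share of its polar factor. The share can vanish with increasing width, but retaining only a fraction $\gamma$ requires a condition number of roughly $\exp\big(\log^2(1/\gamma)/(2\log n)\big)$, and this requirement is sharp. The result gives a worst-case reason to prefer critical sampling when updates are normalized by RMS. It also shows that complete failure of cropping needs extreme spectra.

Several points are not settled here. For two-dimensional kernels, our bounds differ by a factor of order $\sqrt{\log\kappa}$. The constant $n^{12}$ is not optimized, so the upper bound in Theorem 6 is informative only for very large $\kappa$. Our results concern exact polar factors, and a few Newton–Schulz steps would not resolve the smallest singular values in the construction. Finally, we report no training experiments, and the effect of retained energy on optimization speed remains to be determined.

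## Appendix A. Proofs

### A.1 Lower Bounds

**Proof (Proposition 1).** Orthonormality gives $\langle A_V,O_M\rangle=\langle V,U\rangle$ and $\|A_V\|=\|V\|_F$. The maximum formula follows from Cauchy–Schwarz. Taking $V=M$ gives

$$\gamma\ge\frac{(\mathbb E\sum_i\sigma_i)^2}{C\,\mathbb E\sum_i\sigma_i^2}=\frac{\mu_1^2}{\mu_2},\qquad\mu_j=\frac1C\,\mathbb E\sum_i\sigma_i^j.$$

If $\kappa=\kappa(M)$ is finite, rescale so that every $\sigma_i$ lies in $[1,\kappa]$. Averaging $\sigma_i^2+\kappa\le(1+\kappa)\sigma_i$ gives $(1+\kappa)\mu_1\ge\mu_2+\kappa\ge2\sqrt{\kappa\mu_2}$. This is the Kantorovich inequality and proves the first bound.

Next, $\|A_M(z)\|_F$ is at most both $\sqrt n\|M\|_F$ and $\sum_i\sigma_i(z)$. Hence $\|M\|_F^2=\mathbb E\|A_M\|_F^2\le\sqrt n\|M\|_F\,\mathbb E\sum_i\sigma_i$, which proves the second bound. ∎

**Proof (Lemma 2).** We use two standard facts (Horn and Johnson, 1991, Chapter 3). Positivity of the block matrix in (1) implies $M_a=L^{1/2}Z_aR^{1/2}$ with $\|Z_a\|_{\rm op}\le1$. Horn's inequality states that $\prod_{i\le t}\sigma_i(XY)\le\prod_{i\le t}\sigma_i(X)\sigma_i(Y)$ for integer $t$.

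After projecting, we may assume that the range of $Z_a$ lies in the range of $L$. Substitute the factorization into the two identities in (1). Multiply them on the right by $R^{-1/2}$ and by the pseudoinverse of $L^{1/2}$, respectively. This gives

$$R^{1/2}=\sum_aU_a^*L^{1/2}Z_a,\qquad L^{1/2}=\sum_aU_aR^{1/2}Z_a^*.$$

The first sum is the product of the block row $(U_a^*)_a$, the matrix $I_n\otimes L^{1/2}$, and the block column $(Z_a)_a$. The last factor has norm at most $\sqrt n$. Put $\Psi_R=\sum_aU_a^*U_a$ and $\Psi_L=\sum_aU_aU_a^*$, both of trace $\gamma C$. Squaring Horn's inequality gives

$$g_R(t)^t\le n^t\,g_{\Psi_R}(t)^t\,g_{I_n\otimes L}(t)^t$$

for integers $1\le t\le C$. Both sides equal $1$ at $t=0$, and between consecutive integers each side is the weighted geometric mean of its endpoint values. The inequality therefore holds for all real $t\in(0,C]$.

Each eigenvalue of $L$ appears $n$ times in $I_n\otimes L$, so $g_{I_n\otimes L}(t)=g_L(t/n)$. Treating the second sum in the same way, we obtain

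$$g_R(t)\le n\,g_{\Psi_R}(t)\,g_L(t/n),\qquad g_L(t)\le n\,g_{\Psi_L}(t)\,g_R(t/n).\tag{3}$$

The arithmetic–geometric mean inequality bounds both $g_{\Psi_R}(t)$ and $g_{\Psi_L}(t)$ by $\gamma C/t$. This proves (2).

Now let $t_m=Cn^{-m}$, and let $\Psi_m$ be $\Psi_R$ for even $m$ and $\Psi_L$ for odd $m$. Start from $g_R(C)=(\det R)^{1/C}$ and apply (3) alternately $r$ times. The final factor $g_L(t_r)$ or $g_R(t_r)$ is at most $\max\{\|L\|_{\rm op},\|R\|_{\rm op}\}$, so

$$K^{-1}\le\prod_{m=0}^{r-1}n\,g_{\Psi_m}(t_m).\tag{4}$$

Since $g_{\Psi_m}(t_m)\le\gamma n^m$, we get $K^{-1}\le\gamma^rn^{r(r+1)/2}$. This is the claim with the factor $1$.

To obtain the factor $r/8$, set

$$w_m=\int_0^{t_m}\frac{s}{t_m}\,\lambda_{\lceil s\rceil}(\Psi_m)\,ds.$$

The geometric mean of $s/t_m$ on $(0,t_m)$ is $1/e$, so $g_{\Psi_m}(t_m)\le e\,w_m/t_m$. For fixed $s$, the sum of $s/t_m$ over indices of one parity with $t_m\ge s$ is at most $(1-n^{-2})^{-1}\le4/3$. Hence $\sum_mw_m\le\frac83\gamma C$, and so $\prod_{m<r}w_m\le(8\gamma C/(3r))^r$. Substituting in (4) and using $e<3$ gives $K^{-1}\le(8\gamma/r)^rn^{r(r+1)/2}$, which finishes Lemma 2. ∎

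**Proof (Theorem 3).** Transposing every $M_a$ changes neither $\gamma$ nor $\bar\kappa$, so assume $C=C_{\rm in}$. Averaging $|A_M|=O_M^*A_M$ and $|A_M^*|=O_MA_M^*$ gives the two identities in (1). If $A_M(z)=P\Sigma Q^*$, then

$$\begin{pmatrix}|A_M^*|&z^{-a}A_M\\z^aA_M^*&|A_M|\end{pmatrix}
=\begin{pmatrix}z^{-a}P\\Q\end{pmatrix}\Sigma\begin{pmatrix}z^{-a}P\\Q\end{pmatrix}^*\succeq0.\tag{5}$$

Its average is the block matrix in (1).

Both $\|L\|_{\rm op}$ and $\|R\|_{\rm op}$ are at most $\mathbb E\sigma_1$. Concavity of $\log\det$ gives $\log\det R\ge\mathbb E\sum_i\log\sigma_i>-\infty$. Thus $R\succ0$ and $K\le\bar\kappa(M)$, and Lemma 2 yields Theorem 3. ∎

### A.2 The Extremal Construction

**Proof (Lemma 4).** Suppose first that $m=0$, so that $S=T^{-1}$. Integrals in this proof are normalized averages over $\mathbb T$.

*Step 1: an invariant subspace.* Give the polynomials with coefficients in $\mathbb R^{1\times N}$ the inner product $(p,q)=\int pTq^*$. Multiplication by $z$ is an isometry. Let $\Pi$ be the orthogonal projection onto the $kN$-dimensional subspace of polynomials of degree less than $k$. We claim that $\Pi p=0$ implies $\Pi(zp)=0$.

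If $\Pi p=0$, then $pT$ has no powers in $\{0,\dots,k-1\}$. Write $pT=f_-+f_+$, where $f_-$ has negative powers and $f_+$ has powers at least $k$. The powers of $T^{-1}$ are at least $-k$, so

$$f_-T^{-1}=p-f_+T^{-1}$$

has only nonnegative powers. Therefore $\int f_-T^{-1}f_-^*=0$, and positivity of $T$ gives $f_-=0$. Then $zpT=zf_+$ has no powers in $\{0,\dots,k-1\}$, which proves the claim. Consequently $\Pi(zp)=\Pi(z\,\Pi p)$ for every polynomial $p$.

*Step 2: a nilpotent contraction.* Let the rows of the $kN\times N$ polynomial $\Phi$ form an orthonormal basis of the range of $\Pi$, and write

$$W(z)=\Phi T\Phi^*=\sum_jW_jz^j.$$

The matrices $W_j$ are real, with $W_0=I$ and $W_{-j}=W_j^\top$. Applying $\Pi$ row by row gives $\Pi(z^j\Phi)=W_{-j}\Phi$ for $j\ge0$. By Step 1, $W_{-j-1}=W_{-j}W_{-1}$. With $G=W_1$, it follows that

$$W_j=G^j\qquad(j\ge0).$$

The matrix $G^\top$ represents a compression of an isometry, so $\|G\|_{\rm op}\le1$. Since $T$ has powers in $\{-1,0,1\}$, the powers of $W$ lie in $\{-k,\dots,k\}$. Hence $G^{k+1}=0$ and $\|W(z)\|_{\rm op}\le2k+1$.

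*Step 3: the next stage.* Define

$$T'=(I-zG)(I-zG)^*,\qquad V=(I-zG)^{-1}=\sum_{j=0}^kz^jG^j,\qquad J=\sum_{j=0}^k(G^\top)^jG^j.$$

Then $(T')^{-1}=V^*V$. Since $\|I-zG\|_{\rm op}\le2$ and $\|V\|_{\rm op}\le k+1$, the function $T'$ is admissible.

For $j\ge0$, the coefficient of $z^j$ in $V^*V$ is $\sum_i(G^\top)^iG^{i+j}=JG^j$. This is also its coefficient in $JW$. Thus $V^*V-JW$ has powers only in $\{-k,\dots,-1\}$, and

$$X=-zJ\Phi,\qquad Y=z^k\Phi^*,\qquad D=z^{k+1}(V^*V-JW)$$

all have powers in $\{1,\dots,k\}$. They satisfy

$$D-XS^{-1}Y=D+z^{k+1}JW=z^{k+1}(T')^{-1},$$

which is a stage of size $kN$. The norm bounds follow from $\|\Phi T\|_{\rm op}^2\le4\|W\|_{\rm op}\le4(2k+1)$ and $\|J\|_{\rm op}\le k+1$.

*Step 4: the case $m=k+1$.* The reflection $F^\sharp(z)=z^{k+1}F(1/z)$ is an involution. It preserves the support $\{1,\dots,k\}$ and exchanges the two types of stage. It also satisfies

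$$(D-XS^{-1}Y)^\sharp=D^\sharp-X^\sharp(S^\sharp)^{-1}Y^\sharp.$$

Apply Steps 1–3 to $S^\sharp$ and reflect the resulting polynomials. The norm bounds are unchanged, and Lemma 4 follows. ∎

The next lemma is a version of Li's (1997) multiplicative perturbation bound. Its constant does not depend on the conditioning of $\Delta$.

**Lemma 11 (Multiplicative stability).** *If $\Delta$ is invertible and $\|E\|_{\rm op},\|F\|_{\rm op}\le1/2$, then*

$$\big\|\operatorname{polar}\big((I+E)\Delta(I+F)\big)-\operatorname{polar}(\Delta)\big\|_F\le4\big(\|E\|_F+\|F\|_F\big).$$

**Proof.** For $s\in[0,1]$, the matrix $B(s)=(I+sE)\Delta(I+sF)$ is invertible. It has a smooth polar decomposition $B=QP$, with $Q$ unitary and $P\succ0$. Its derivative is $\dot B=E_sB+BF_s$, where $E_s=E(I+sE)^{-1}$ and $F_s=(I+sF)^{-1}F$.

The skew-Hermitian matrix $\Theta=Q^*\dot Q$ satisfies

$$\Theta P+P\Theta=Q^*\dot B-\dot B^*Q,\qquad Q^*\dot B=(Q^*E_sQ)P+PF_s.$$

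In an eigenbasis of $P$, with eigenvalues $\pi_i>0$, this gives $\Theta=\Xi-\Xi^*$, where

$$\Xi_{ij}=\frac{(Q^*E_sQ)_{ij}\,\pi_j+\pi_i\,(F_s)_{ij}}{\pi_i+\pi_j}.$$

Hence $\|\dot Q\|_F\le2(\|E_s\|_F+\|F_s\|_F)\le4(\|E\|_F+\|F\|_F)$. Integrating over $s$ proves Lemma 11. ∎

**Proof (Theorem 5).** Start with the scalars $S_0=D_0=z^2$, $X_1=-z$, $Y_1=z$ and $D_1=0$. Then $S_1=D_1-X_1S_0^{-1}Y_1=1$ is a stage. For $2\le j\le r$, Lemma 4 supplies stages

$$S_j=D_j-X_jS_{j-1}^{-1}Y_j.$$

The sizes are $N_0=1$ and $N_j=k^{j-1}$ for $j\ge1$. The norm bounds of Lemma 4 also hold at $j=1$.

For $\eta\in(0,1]$, put $\delta_j=\eta k^{-j/2}/(2\beta)$, $h_0=1$ and $h_j=\delta_1\cdots\delta_j$. Let $A(z)$ be block tridiagonal, with blocks indexed by $0,\dots,r$ and given by

$$A_{jj}=h_j^2D_j,\qquad A_{j,j-1}=h_jh_{j-1}X_j,\qquad A_{j-1,j}=h_jh_{j-1}Y_j.$$

This is the transfer matrix of a real momentum supported on $\{1,\dots,k\}$, of width $C=\sum_jN_j\ge k^{r-1}$. Block multiplication gives

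$$A=(I+E)\,\Delta\,(I+F),\qquad\Delta=\operatorname{diag}(h_j^2S_j),$$

where the only nonzero blocks of $E$ and $F$ are $E_{j,j-1}=\delta_jX_jS_{j-1}^{-1}$ and $F_{j-1,j}=\delta_jS_{j-1}^{-1}Y_j$. Each of these has norm at most $\eta k^{-j/2}/2$ and rank at most $N_{j-1}\le k^{j-1}$. At every $z\in\mathbb T$, therefore,

$$\|E\|_{\rm op},\|F\|_{\rm op}\le\frac12,\qquad\|E\|_F^2,\|F\|_F^2\le\frac{\eta^2r}{4k}\le\frac{\eta^2r}8.$$

Lemma 11 gives $\|\operatorname{polar}(A)-\operatorname{polar}(\Delta)\|_F\le3\eta\sqrt r$ on $\mathbb T$.

*Retention.* The first diagonal entry of $\operatorname{polar}(\Delta)$ is $z^2$, and every other diagonal block is $I$ or $z^{k+1}I$. On $\mathbb T$, and on any grid with more than $k$ points, both $1$ and $z^{k+1}$ are orthogonal to $z,\dots,z^k$. The crop $U^0$ of $\operatorname{polar}(\Delta)$ thus has a single nonzero entry, equal to $1$. Cropping is an orthogonal projection, so

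$$\|U-U^0\|_F\le3\eta\sqrt r.\tag{6}$$

Take $\eta=1$. Then $\|U\|_F\le4\sqrt r$, and $\gamma\le16r\,k^{1-r}$.

*Conditioning.* Both $I+E$ and $I+F$ have norm at most $3/2$ and inverse norm at most $2$. Also $\|S_j\|_{\rm op}\le(k+1)^2$ and $\|S_j^{-1}\|_{\rm op}\le4$. Hence

$$\kappa(M)\le36(k+1)^2h_r^{-2}=36(k+1)^2\,(4\beta^2)^r\,k^{r(r+1)/2}.$$

For $k\ge2$ we have $36(k+1)^2\le81k^2\le k^9$ and $4\beta^2\le90k^3\le k^{19/2}$. The total exponent of $k$ is at most $r^2/2+10r+9\le(r+10)^2/2$, which establishes Theorem 5. ∎

### A.3 The Law and Its Consequences

**Proof (Theorem 6).** If $\kappa(M)\le\kappa$, then $\bar\kappa(M)\le n^{\tau^2/2}$. Apply Theorem 3 with $r=\lfloor\tau\rfloor+1$. Since $\tau<r\le\tau+1$,

$$\gamma(M)\ge\frac\tau8\,n^{-(\tau+2)/2}\,n^{-\tau/2}=\frac\tau8\,n^{-\tau-1}.$$

For $1\le\tau<11$, the stated upper bound exceeds one. For $\tau\ge11$, put $r=\lfloor\tau\rfloor-10$. Let $A_h$ and $A_w$ be the transfer matrices from Theorem 5 for lengths $k_h$ and $k_w$, using the scalar $z$ on an axis of length one. Define

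$$A_M(z_1,z_2)=A_h(z_1)\otimes A_w(z_2).\tag{7}$$

The polar factor of a tensor product is the tensor product of the polar factors. Since $\Gamma$ and $\Omega$ are products, the cropped kernel factors in the same way. Widths, condition numbers and retained energies therefore multiply, giving

$$\kappa(M)\le n^{(r+10)^2/2}\le\kappa,\qquad\gamma(M)\le(16r)^dn^{1-r}\le(16\tau)^dn^{12-\tau}.$$

Taking logarithms gives the last assertion of Theorem 6. ∎

**Proof (Corollary 7).** The nonzero blocks form a bipartite graph of maximum degree at most $n$. By König's edge-coloring theorem, its edges split into $n$ matchings, some possibly empty. Let $M_a$ and $U_a$ be the restrictions of $B$ and $\operatorname{polar}(B)$ to the $a$-th matching. Let $L$ and $R$ be the block-diagonal parts of $|B^*|$ and $|B|$.

Each product $U_a^*M_a$ is block diagonal. Their sum is the block-diagonal part of $\operatorname{polar}(B)^*B=|B|$, which is $R$. In the same way, $\sum_aU_aM_a^*=L$. After a permutation, the block matrix in (1) is a direct sum of principal submatrices of

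$$\begin{pmatrix}|B^*|&B\\B^*&|B|\end{pmatrix},$$

which is positive semidefinite as in (5). Thus (1) holds. Moreover, $R\succeq\sigma_{\min}(B)I$, and both $L$ and $R$ have norm at most $\|B\|_{\rm op}$, so $K\le\kappa$. Lemma 2 with $r=\lfloor\tau\rfloor+1$ gives the lower bound.

The upper bound is trivial for $\tau<11$. Otherwise, take the momentum of Theorem 5 with $k=n$ and $r=\lfloor\tau\rfloor-10$, and form its block-circulant matrix on $n+1$ points. The polar factor of this matrix is block circulant with symbol $O_M$. Its energy fraction on the nonzero blocks is at most $\gamma(M)\le16\tau n^{12-\tau}$, as Corollary 7 asserts. ∎

**Proof (Corollary 8).** Use the product (7) with any $r$, so that $C\ge n^{r-1}$, and let $\eta\to0$ in its factors. By (6), the cropped kernel converges to a kernel with a single unit entry, uniformly over oversampled domains. This proves the first property. It also gives $\|U\|_{\rm conv}/\|U\|_F\ge(1-\varepsilon)/(1+\varepsilon)$, because the convolution norm dominates every kernel entry.

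Scale the Muon-C update $V$ so that its transfer matrix is unitary at each critical frequency. Parseval's identity gives $\|V\|_F=\sqrt C$. Qing and Li (2026, Section 5.3) show that the convolution norm is at most $\sqrt n$ times the largest transfer norm on the critical grid. Hence $\|V\|_{\rm conv}/\|V\|_F\le\sqrt{n/C}$. Dividing the two ratios proves Corollary 8. ∎

**Proof (Proposition 9).** Assume again that $C=C_{\rm in}$. Concavity of $\log\det$ gives $g_R(C)\ge b^{-1}C^{-\alpha}$. Let $\zeta_1,\dots,\zeta_n$ be the critical frequencies. Operator concavity of the square root and Parseval's identity give

$$L\preceq\Big(\sum_aM_aM_a^*\Big)^{1/2}=\Big(\frac1n\sum_{j=1}^nA_M(\zeta_j)A_M(\zeta_j)^*\Big)^{1/2}.$$

Removing the top $i-1$ eigendirections of each summand shows that $\lambda_{n(i-1)+1}(L)\le i^{-\alpha}$. Thus $\lambda_{\lceil s\rceil}(L)\le(n/s)^\alpha$, and integration gives $g_L(C/n)\le(en^2/C)^\alpha$. Inequality (2) at $t=C$ now reads $b^{-1}C^{-\alpha}\le n\gamma(en^2/C)^\alpha$, which is Proposition 9. ∎

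**Proof (Proposition 10).** Write $\mathbf E$ for expectation over $M$. We use two published facts.

- The matrices $M_a/\sqrt C$ converge in expected normalized $*$-moments to a free circular family (Voiculescu, 1991; see Redelmeier, 2014, for real Gaussian matrices). Limiting moments are sums over noncrossing pairings of products of covariances.
- Let $u_j(2\cos\vartheta)=\sin((j+1)\vartheta)/\sin\vartheta$ be the orthonormal polynomials of the semicircle law. For jointly semicircular $x,x'$ with unit variances and covariance $\varrho$, the trace of $u_i(x')u_j(x)$ is $\varrho^{\,j}$ if $i=j$ and zero otherwise (Bożejko et al., 1997).

Direct integration shows that the sign function has the expansion $\sum_m(-1)^mc_mu_{2m+1}$. In particular, $\sum_mc_m^2=1$.

Fix $z,w\in\mathbb T^2$ and write $\rho=n^{-1}\sum_az^aw^{-a}=\omega|\rho|$, with $|\omega|=1$. Put $B=A_M(z)/\sqrt{nC}$ and $B'=\omega A_M(w)/\sqrt{nC}$. These converge to a circular pair with unit variances and covariance $|\rho|$.

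For an odd polynomial $q$, let $q[B]$ denote $q$ applied to the singular values of $B$. The product $q[B']^*q[B]$ consists of words whose letters are alternately starred and unstarred. Every noncrossing pairing of such a word joins starred letters to unstarred ones. Its limiting moment therefore equals that of a semicircular pair with covariance $|\rho|$. For the partial sum $q_J=\sum_{m\le J}(-1)^mc_mu_{2m+1}$, this gives

$$\frac1C\,\mathbf E\operatorname{tr}\big(q_J[B']^*q_J[B]\big)\longrightarrow\sum_{m\le J}c_m^2|\rho|^{2m+1}.$$

The matrix $B$ is almost surely invertible, and its expected singular value distribution converges with all moments to the quarter-circle law. Hence

$$\frac1C\,\mathbf E\,\|\operatorname{polar}(B)-q_J[B]\|_F^2\longrightarrow\sum_{m>J}c_m^2,$$

and likewise for $B'$. Applying Cauchy–Schwarz and letting $J\to\infty$, we obtain

$$\frac1C\,\mathbf E\operatorname{tr}\big(O_M(w)^*O_M(z)\big)\longrightarrow\sum_mc_m^2\,\rho\,|\rho|^{2m}.$$

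By the definition of $U$,

$$\gamma(M)=\frac1C\,\mathbb E_{z,w}\Big[n\bar\rho\,\operatorname{tr}\big(O_M(w)^*O_M(z)\big)\Big].$$

Bounded convergence gives $\mathbf E\gamma(M)\to\sum_mc_m^2\,n\,\mathbb E_{z,w}|\rho|^{2m+2}$. Expanding the power shows that $n\,\mathbb E_{z,w}|\rho|^{2m+2}=p_m$. In particular, $p_0=1$ and $p_m$ is nonincreasing. The limit is at least $c_0^2=64/(9\pi^2)>0.72$.

For a $3\times3$ kernel, the values of $\sqrt{p_m}$ for $m=0,\dots,4$ are

$$1,\quad\frac{19}{27},\quad\frac{141}{243},\quad\frac{1107}{2187},\quad\frac{8953}{19683}.$$

The first four terms of the series sum to a number in $(0.8003,0.8004)$. The remainder is at most $p_4\big(1-\sum_{m\le3}c_m^2\big)<0.019$, which gives the last claim of Proposition 10. ∎
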